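\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Batch Processor Sharing with Hyper-Exponential\\ Service Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable Processor-Sharing queue with Poisson batch arrivals and hyper-exponential job sizes. Starting from Kleinrock's integral equation, Osipova found an explicit formula for its expected conditional response time. We derive her formula from the same equation without any linear system or determinant. A reflection turns the equation into the covariance equation of a Hawkes process, which one convolution identity solves. The formula is then read off from one partial fraction expansion. This covers any finite number of phases. A limit argument extends the result to infinitely many phases with decreasing rates, the products in the formula being understood as limits.

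\medskip\noindent
\textbf{Key-words:} Batch Processor Sharing, hyper-exponential distribution, renewal density, Hawkes process.
\end{abstract}

\section{Introduction}

A Processor-Sharing (PS) server divides its capacity equally among the jobs present. With single Poisson arrivals, the expected response time of a job is proportional to its size \cite{K}. With batch arrivals (BPS) this is no longer true, and the response time has to be found from an integral equation. The BPS queue models bursty traffic, and it also describes the low priority level of Two Level Processor Sharing (TLPS).

Kleinrock, Muntz and Rodemich \cite{KMR} derived the integral equation. Bansal \cite{Ban} reduced it to a linear system for hyper-exponential job sizes. Avrachenkov, Ayesta and Brown \cite{AAB} established existence and uniqueness of its solution by a contraction argument. Kim and Kim \cite{KK} showed that the expected conditional response time is concave in the hyper-exponential case, although not in general.

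Osipova \cite[Theorem 4]{O} obtained the hyper-exponential solution in closed form, and hers is the only earlier proof of that formula known to us. For $N$ phases, she transforms the equation while carrying $N$ unknown values of the Laplace transform. She eliminates them by comparing residues, and solves the resulting $N\times N$ system by Cramer's rule and Cauchy determinants. The classical partial fraction treatment of Cauchy systems would shorten the last step, but the system would still have to be derived.

In our proof neither the unknown values nor the system occur. We solve the equation before specializing the job size distribution. Its two integrals are the two halves of one convolution, and this gives the solution in terms of a renewal density. For hyper-exponential job sizes that density is a sum of exponentials, and a single integration produces Osipova's coefficients.

The convolution equation which appears is the one Hawkes \cite{H1,H2} found for the covariance density of a self-exciting point process. Its solution is known in that setting, and our calculation \eqref{eq:key} is the scalar case of the one in Bacry and Muzy \cite[Propositions 1 and 2]{BM}. The contraction idea comes from \cite{AAB}, and the roots are located as in \cite{FMI,O}. Our contribution is to recognize Hawkes's equation in Kleinrock's, to draw the short proof from this, and to treat $N=\infty$. For the BPS queue we take only the integral equation from the literature and prove everything else.

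Section~\ref{sec:BPS} contains the proof, and Section~\ref{sec:TLPS} recalls the application to TLPS. The Appendix is needed only for infinitely many phases.

\section{The Analysis of the BPS Queue}\label{sec:BPS}

\subsection{Main definitions}

Batches of mean size $\overline n>0$ arrive at Poisson rate $\lambda$, and a tagged job is accompanied in its batch by $b\in(0,\infty)$ other jobs on average. Job sizes have distribution $B$, tail $\overline B=1-B$ and mean $m$. We put $a=\lambda\overline n$ and assume throughout that $\rho=am<1$.

Write $\alpha(x)=\int_0^x\alpha'(y)\,dy$ for the expected response time of a job of size $x$. By \cite{KMR,K}, the function $f=\alpha'$ is a solution of
\begin{equation}\label{eq:K}
f(x)=a\int_0^\infty f(y)\overline B(x+y)\,dy+a\int_0^x f(y)\overline B(x-y)\,dy+b\overline B(x)+1,\qquad x\ge0.
\end{equation}
Of a solution we require only that it be locally integrable on $[0,\infty)$ and that the integrals converge absolutely.

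Let $\varphi=a\overline B$ on $[0,\infty)$ and $\varphi=0$ on $(-\infty,0)$, and let $*$ denote convolution on $\mathbb R$. The convolution power $\varphi^{*n}$ has integral $\rho^n$ and is bounded by $a\rho^{n-1}$. So the \emph{renewal density} $r=\sum_{n\ge1}\varphi^{*n}$ is nonnegative, bounded and integrable, vanishes on $(-\infty,0)$, and satisfies
\begin{equation}\label{eq:ren}
r=\varphi+\varphi*r.
\end{equation}

The job size distribution is hyper-exponential with $N$ phases if
\begin{equation}\label{eq:B}
\overline B(x)=\sum_{i=1}^N p_ie^{-\mu_ix},\qquad p_i>0,\quad \sum_i p_i=1,\quad \mu_1>\mu_2>\dots>0.
\end{equation}
In this case we set
\[
\Psi(s)=1-a\sum_i\frac{p_i}{s+\mu_i},
\]
so that $1-\Psi$ is the Laplace transform of $\varphi$ and $\Psi(0)=1-\rho$.

\subsection{The expected conditional response time}

The first lemma does not use \eqref{eq:B}.

\begin{Lemma}\label{lem:sol}
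For any job size distribution with $\rho<1$, the unique solution of \eqref{eq:K} is
\[
\alpha'(x)=\frac1{1-\rho}+\frac ba\,h(x),\qquad\text{where}\quad h(x)=r(x)+\int_0^\infty r(x+y)\,r(y)\,dy.
\]
\end{Lemma}

\begin{proof}
Substitute $u=x+y$ in the first integral of \eqref{eq:K} and $u=x-y$ in the second. The equation becomes
\[
f=Kf+\frac ba\,\varphi+1,\qquad (Kf)(x)=\int_0^\infty\varphi(u)\,f(|x-u|)\,du.
\]
Thus $Kf$ is the convolution of $\varphi$ with the even extension of $f$. Put $\check r(x)=r(-x)$. Then $h=r+r*\check r$ on $[0,\infty)$. As $r*\check r$ is even, the even extension of $h$ is $r+\check r+r*\check r$ away from $0$. By \eqref{eq:ren}, on $[0,\infty)$,
\begin{equation}\label{eq:key}
Kh=\varphi*r+(\varphi+\varphi*r)*\check r=(r-\varphi)+r*\check r=h-\varphi .
\end{equation}
Since also $K1=\rho$, the bounded function $\frac1{1-\rho}+\frac bah$ is a solution.

The difference $d$ of two solutions satisfies $d=Kd$. As $\varphi$ is nonincreasing on $[0,\infty)$,
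\[
|d(x)|\le C+\int_0^x|d(y)|\,\varphi(x-y)\,dy,\qquad C=\int_0^\infty|d(y)|\,\varphi(y)\,dy<\infty.
\]
Hence $M_t=\sup_{[0,t]}|d|$ is finite and $M_t\le C+\rho M_t$ for every $t$, so $d$ is bounded. Now $d=Kd$ gives $\sup|d|\le\rho\sup|d|$, and $d=0$.
\end{proof}

\begin{Lemma}\label{lem:roots}
Under \eqref{eq:B} with $N<\infty$,
\[
\Psi(s)=\prod_{q}\frac{s+b_q}{s+\mu_q},\qquad\text{where}\quad 0<b_N<\mu_N<b_{N-1}<\dots<b_1<\mu_1 .
\]
\end{Lemma}

\begin{proof}
The function $\beta\mapsto\Psi(-\beta)$ decreases strictly from $\Psi(0)>0$ to $-\infty$ on $(0,\mu_N)$, and from $+\infty$ to $-\infty$ on each $(\mu_{i+1},\mu_i)$. This gives $N$ zeros $-b_q$ of $\Psi(s)\prod_q(s+\mu_q)$, which is a monic polynomial of degree $N$.
\end{proof}

We come to the main result.

\begin{Theorem}[Osipova]\label{th:main}
Let $\rho<1$ and let the job sizes satisfy \eqref{eq:B} with $N<\infty$. Let $-b_1,\dots,-b_N$ be the zeros of $\Psi$, which are real, distinct and located as in Lemma~\ref{lem:roots}. Then
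\begin{equation}\label{eq:alpha}
\alpha(x)=\frac{x}{1-\rho}+\sum_k\frac{c_k}{b_k}\bigl(1-e^{-b_kx}\bigr),
\end{equation}
where
\begin{equation}\label{eq:c}
c_k=\frac{b}{2\lambda\overline n}\;\frac{\prod_q(\mu_q^2-b_k^2)}{b_k\prod_{q\ne k}(b_q^2-b_k^2)}.
\end{equation}
\end{Theorem}

\begin{proof}
By \eqref{eq:ren}, the Laplace transform $\hat r$ of $r$ satisfies $1+\hat r(s)=1/\Psi(s)$ for $s>0$. By Lemma~\ref{lem:roots} and partial fractions,
\begin{equation}\label{eq:pf}
\frac1{\Psi(s)}=1+\sum_k\frac{r_k}{s+b_k},\qquad r_k=\frac{\prod_q(\mu_q-b_k)}{\prod_{q\ne k}(b_q-b_k)}.
\end{equation}
So for almost every $x\ge0$ we have $r(x)=\sum_kr_ke^{-b_kx}$, and therefore
\begin{equation}\label{eq:h}
h(x)=\sum_kr_ke^{-b_kx}\bigl(1+\hat r(b_k)\bigr)=\sum_k\frac{r_k}{\Psi(b_k)}\,e^{-b_kx}.
\end{equation}
Lemma~\ref{lem:sol} and integration from $0$ to $x$ give \eqref{eq:alpha} with
\begin{equation}\label{eq:factor}
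c_k=\frac ba\,\frac{r_k}{\Psi(b_k)}
=\frac ba\cdot\frac{\prod_q(\mu_q-b_k)}{\prod_{q\ne k}(b_q-b_k)}\cdot\frac{\prod_q(\mu_q+b_k)}{2b_k\prod_{q\ne k}(b_q+b_k)},
\end{equation}
which is \eqref{eq:c}.
\end{proof}

Corollaries 5 and 6 of \cite{O} follow at once.

\begin{Corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:main}, all $c_k$ are positive, $\alpha$ is strictly concave, and the expected response time is
\[
\overline T^{BPS}=\frac m{1-\rho}+\sum_{i,k}\frac{p_ic_k}{\mu_i+b_k}.
\]
\end{Corollary}

\begin{proof}
In both the numerator and the denominator of $r_k$, the negative factors are exactly those with $q>k$. So $r_k>0$, hence $c_k>0$ by \eqref{eq:factor}, and $\alpha''<0$. Integrating \eqref{eq:alpha} against $dB$ gives $\overline T^{BPS}$.
\end{proof}

\subsection{The case of infinitely many phases}

The definitions in \cite{O} allow $N=\infty$, although the determinant argument there needs finite $N$. For $N=\infty$ we must say what the products and the last root $b_N$ mean.

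Let $\mu_\infty=\lim_i\mu_i\ge0$. The series for $\Psi(-\beta)$ converges locally uniformly away from the $\mu_i$ and $\mu_\infty$. As in Lemma~\ref{lem:roots}, it has exactly one zero $b_k$ in each $(\mu_{k+1},\mu_k)$. On $(0,\mu_\infty)$ it decreases strictly from $1-\rho$. Let $b_\infty$ be its zero in that interval if there is one, and let $b_\infty=\mu_\infty$ otherwise. We allow the value $\Psi(-\mu_\infty)=-\infty$.

\begin{Theorem}\label{th:inf}
Let $\rho<1$ and let the job sizes satisfy \eqref{eq:B} with $N=\infty$. Then \eqref{eq:alpha} holds, the sum being over $k=1,2,\dots$, and also over $k=\infty$ if $\Psi(-b_\infty)=0$. Each $c_k$ is the limit as $n\to\infty$ of the expression \eqref{eq:c} formed from the lists $(\mu_1,\dots,\mu_n)$ and $(b_1,\dots,b_{n-1},b_\infty)$. In particular, if $\mu_i\to0$, there is no term $k=\infty$ and
\[
c_k=\frac{b}{2\lambda\overline n}\,\frac{\mu_k^2-b_k^2}{b_k}\prod_{q\ne k}\frac{\mu_q^2-b_k^2}{b_q^2-b_k^2}.
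\]
\end{Theorem}

Lemma~\ref{lem:sol} applies unchanged, so only the expansion \eqref{eq:pf} needs a new argument. The Appendix supplies it.

\section{The Application to the TLPS Model}\label{sec:TLPS}

In TLPS a job has high priority until it has received $\theta>0$ units of service, and low priority afterwards. Each level is served by PS. Let jobs arrive singly at Poisson rate $\lambda$, with hyper-exponential size tail $\overline F(x)=\sum_{i=1}^N\widetilde p_ie^{-\mu_ix}$, $N<\infty$, and with load $\rho_F=\lambda\int_0^\infty\overline F(y)\,dy<1$. Put
\[
\rho_\theta=\lambda\int_0^\theta\overline F(y)\,dy,\qquad \overline W(\theta)=\frac{\lambda}{1-\rho_\theta}\int_0^\theta y\overline F(y)\,dy.
\]
By \cite{K}, a job of size $x>\theta$ has expected response time $(\overline W(\theta)+\theta+\alpha(x-\theta))/(1-\rho_\theta)$, where $\alpha'$ solves \eqref{eq:K} with
\[
\overline B(x)=\frac{\overline F(\theta+x)}{\overline F(\theta)},\qquad a=\frac{\lambda\overline F(\theta)}{1-\rho_\theta},\qquad b=2a\bigl(\overline W(\theta)+\theta\bigr).
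\]
This $\overline B$ has the form \eqref{eq:B} with $p_i=\widetilde p_ie^{-\mu_i\theta}/\overline F(\theta)$, and $\rho=(\rho_F-\rho_\theta)/(1-\rho_\theta)<1$. So Theorem~\ref{th:main} applies. The linear term of \eqref{eq:alpha} has slope $(1-\rho_\theta)/(1-\rho_F)$, and the first factor of \eqref{eq:c} is $\overline W(\theta)+\theta$. This is Theorem 7 of \cite{O}, obtained by the same substitution as there.

\section{Conclusion}

For $\rho<1$, the solution of Kleinrock's equation is built from a renewal density and its autocorrelation. For hyper-exponential job sizes this proves Osipova's formula and explains its shape. Up to the factor $b/a$, each coefficient is the residue of $1/\Psi$ at $-b_k$ times the value of $1/\Psi$ at $b_k$, which is why differences of squares appear.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{th:inf}]
The two lists in the statement define the rational function
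\[
\Pi_n(s)=\frac{s+\mu_1}{s+b_\infty}\prod_{q<n}\frac{s+\mu_{q+1}}{s+b_q}.
\]
Fix $s>-b_\infty$, so that $\Psi(s)>0$ and $s+\mu_\infty>0$.

We first show that $\Pi_n(s)\to1/\Psi(s)$. Let $\Psi_n(s)=1-a\sum_{i\le n}p_i/(s+\mu_i)$. We have $\Psi_n(0)>0$, and the proof of Lemma~\ref{lem:roots} does not use $\sum_ip_i=1$. Hence
\[
\Psi_n(s)=\frac{s+b_{n,n}}{s+\mu_1}\prod_{q<n}\frac{s+b_{q,n}}{s+\mu_{q+1}},
\]
with $b_{q,n}\in(\mu_{q+1},\mu_q)$ for $q<n$ and $b_{n,n}\in(0,\mu_n)$. The functions $\Psi_n(-\beta)$ decrease on these intervals. They converge to $\Psi(-\beta)$ on each $(\mu_{q+1},\mu_q)$ and on $(0,\mu_\infty)$. Comparing signs on either side of $b_q$ gives $b_{q,n}\to b_q$. Likewise $b_{n,n}\to b_\infty$, because $\mu_n\to\mu_\infty$ and $\Psi(-\beta)$ is positive on $(0,b_\infty)$ and negative on $(b_\infty,\mu_\infty)$. The logarithm of the $q$-th factor of the product lies between $0$ and $(\mu_q-\mu_{q+1})/(s+\mu_\infty)$, which is summable in $q$. By dominated convergence,
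\[
\Psi(s)=\frac{s+b_\infty}{s+\mu_1}\prod_{q=1}^\infty\frac{s+b_q}{s+\mu_{q+1}}=\lim_{n\to\infty}\frac1{\Pi_n(s)}.
\]

Next, expand $\Pi_n(s)=1+\sum_kr_{k,n}/(s+b_k)$ over $k\in\{1,\dots,n-1,\infty\}$. The two lists interlace, so $r_{k,n}>0$ as in Corollary~\ref{cor}. For these $k$,
\[
r_{k,n+1}=r_{k,n}\,\frac{\mu_{n+1}-b_k}{b_n-b_k}.
\]
The last factor exceeds $1$ for $k<n$ and lies in $(0,1)$ for $k=\infty$. So every $r_k=\lim_nr_{k,n}$ exists in $[0,\infty]$, and monotone convergence in the sum over finite $k$ yields
\[
\frac1{\Psi(s)}=1+\frac{r_\infty}{s+b_\infty}+\sum_{k<\infty}\frac{r_k}{s+b_k},\qquad s>-b_\infty.
\]
In particular $\sum_kr_k<\infty$, as all $b_k<\mu_1$. If $r_\infty>0$, letting $s\downarrow-b_\infty$ shows that $\Psi(-b_\infty)=0$. We may therefore omit $k=\infty$ unless $\Psi(-b_\infty)=0$. Every remaining $b_k$ is positive, since $\Psi(0)\ne0$.

This is the expansion \eqref{eq:pf}. Its terms are nonnegative, so sums and integrals may be interchanged, and \eqref{eq:h} and \eqref{eq:alpha} follow as before, with
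\[
c_k=\frac ba\,\frac{r_k}{\Psi(b_k)}=\lim_{n\to\infty}\frac ba\,r_{k,n}\,\Pi_n(b_k)
\qquad\text{and}\qquad \sum_k\frac{c_k}{b_k}=\frac ba\int_0^\infty h(x)\,dx<\infty.
\]
As in \eqref{eq:factor}, the quantity under the limit is \eqref{eq:c} for the two lists. Finally, if $\mu_i\to0$, then $b_\infty=0$ and the term $k=\infty$ is omitted. The quantity under the limit is then the last formula of the theorem with the product restricted to $q<n$, multiplied by $1-\mu_n^2/b_k^2$, and this factor tends to $1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAB} K. Avrachenkov, U. Ayesta and P. Brown, ``Batch arrival processor-sharing with application to multi-level processor-sharing scheduling'', \emph{Queueing Systems} 50 (2005), 459--480.

\bibitem{BM} E. Bacry and J.-F. Muzy, ``Second order statistics characterization of Hawkes processes and non-parametric estimation'', arXiv:1401.0903 (2014).

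\bibitem{Ban} N. Bansal, ``Analysis of the M/G/1 processor-sharing queue with bulk arrivals'', \emph{Operations Research Letters} 31 (2003), 401--405.

\bibitem{FMI} G. Fayolle, I. Mitrani and R. Iasnogorodski, ``Sharing a processor among many job classes'', \emph{Journal of the ACM} 27 (1980), 519--532.

\bibitem{H1} A. G. Hawkes, ``Spectra of some self-exciting and mutually exciting point processes'', \emph{Biometrika} 58 (1971), 83--90.

\bibitem{H2} A. G. Hawkes, ``Point spectra of some mutually exciting point processes'', \emph{Journal of the Royal Statistical Society B} 33 (1971), 438--443.

\bibitem{KK} J. Kim and B. Kim, ``Concavity of the conditional mean sojourn time in the M/G/1 processor-sharing queue with batch arrivals'', \emph{Queueing Systems} 58 (2008), 57--64.

\bibitem{K} L. Kleinrock, \emph{Queueing Systems}, vol.~2, Wiley, 1976.

\bibitem{KMR} L. Kleinrock, R. R. Muntz and E. Rodemich, ``The processor-sharing queueing model for time-shared systems with bulk arrivals'', \emph{Networks} 1 (1971), 1--13.

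\bibitem{O} N. Osipova, ``Batch Processor Sharing with Hyper-Exponential Service Time'', INRIA Research Report 6180, arXiv:0705.0425 (2007).

\end{thebibliography}

\end{document}
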